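\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Rb}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\thh}{\widehat\theta}
\newcommand{\pf}{\noindent{\bf Proof}.\ \ }
\newcommand{\eop}{\hfill$\Box$\medskip}
\allowdisplaybreaks

\begin{document}
\title{The Price of an Unknown Covariance Matrix in a Multivariate Fay--Herriot Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the prediction of $m$ small area vectors of dimension $k$ when the covariance matrix of the random effects is unstructured and the linking model may be wrong. Regret is measured, for fixed area means, against the best Fay--Herriot rule. For $k\ge2$, the worst-case minimax regret under standardized loss is shown to be, up to universal constants,
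$$
\min\big[\,mk,\ s+k^2\{1+\log_+\min(\kappa,m/k)\}\,\big],
$$
where $s$ is the number of regression coefficients and $\kappa$ bounds the condition number of each sampling covariance matrix. The means, the covariates and the ratios of variances between areas are unrestricted. An average of two empirical predictors attains the second bound, whereas every single plug-in predictor can have regret of order $k^{3/2}\sqrt m$. For proportional sampling covariance matrices and common covariates, the optimal order is attained by a semidefinite program.
\end{abstract}

\section{Introduction}

The model of Fay and Herriot (1979) improves noisy estimates for small areas by shrinking them toward a regression surface. Its multivariate version treats $k$ characteristics of each area together, and the shrinkage is governed by the $k\times k$ covariance matrix $\Psi$ of the random effects. Datta, Day and Basawa (1999) gave a general theory of the empirical best linear unbiased predictor (EBLUP), and Benavent and Morales (2016) studied structured forms of $\Psi$.

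Ito and Kubokawa (2018) left $\Psi$ unstructured. They approximated the mean squared error matrix (MSEM) to second order, for fixed $k$, a large number $m$ of areas and a correct normal model. They observed that more data are needed as $k$ grows, and asked whether other estimators of the precision matrix would improve the predictor. Both points lead to one question: how much is lost by not knowing $\Psi$, and which predictor loses least?

\medskip
We ask this question for fixed area means, so that the answer does not depend on the linking model. This is the viewpoint of Jiang, Nguyen and Rao (2011) and Xie, Kou and Brown (2012). The closest multivariate result is due to Kwon (2026). He showed that minimizing an unbiased risk estimate over $\Psi$ gives total regret $o(m)$ for fixed $k$, under moment bounds but without normal errors. Ghosh et al.\ (2025) and Barnhard (2026) gave oracle inequalities for unbiased risk minimization in terms of complexity or smoothness constants of the class being tuned.

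Bounds free of $m$ are known in two special situations. With equal sampling covariance matrices, the estimator of Efron and Morris (1972) has regret $O(k^2)$; see Matsuda (2022). For $k=1$ and no covariates, the rules are ordered smoothers, and Bellec and Yang (2020) obtained regret $O(1)$. With $k\ge2$ and unequal covariance matrices, the rules neither commute nor are ordered.

\medskip
In this paper, we determine the order of the minimax regret for all $m$, $k\ge 2$, $s$ and $\kappa$. It is $\min(mk,\Gamma)$, where
\begin{equation}
\Gamma=s+k^2\{1+\log_+\min(\kappa,m/k)\},\qquad \log_+x=\max(\log x,0).
\label{eq:Gamma}
\end{equation}
Thus differences in the size of the sampling covariance matrices cost nothing in order, however large they are. Differences in their shape cost a logarithmic factor, which has no univariate counterpart. When $s=o(mk)$, the regret per coordinate can be made to vanish if and only if $m/k\to\infty$.

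\medskip
Our criterion is that of $Q$-aggregation (Dai, Rigollet and Zhang, 2012; Bellec, 2018). The use of only two candidates follows Audibert (2007) and Mendelson (2019), and the weakness of selecting a single candidate is familiar from that literature. The new steps are the complexity bounds for the matrix family, the matching lower bounds, and a form of aggregation with matrix-valued weights.

Section \ref{sec:pred} shows that no estimator of $\Psi$ makes the EBLUP optimal, and defines our predictor. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds. Section \ref{sec:sdp} gives the semidefinite program. Throughout, the sampling errors are normal with known covariance matrices. We do not optimize constants, and we claim no efficient algorithm outside the setting of Section \ref{sec:sdp}.

\section{Averaged Empirical Best Linear Prediction}
\label{sec:pred}

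We observe independent vectors $y_i\sim\Nc_k(\theta_i,D_i)$, $i=1,\ldots,m$, with known positive definite $D_i$ and known $k\times s$ covariate matrices $X_i$. The means $\theta_i$ are fixed and arbitrary. For $t=(\beta,\Psi)$ with $\beta\in\Rb^s$ and $\Psi\ge0$, the Fay--Herriot rule is
$$
\theta_i^*(t)=y_i-D_i(\Psi+D_i)^{-1}(y_i-X_i\beta).
$$
Given positive definite $Q_i$, put $|z|_Q^2=\sum_iz_i^\top Q_iz_i$ and $L(\thh)=|\thh-\theta|_Q^2$. Then $EL(\thh)=\sum_i\tr\{Q_i\,{\rm MSEM}(\thh_i)\}$. The choice $Q_i=D_i^{-1}$ is called standardized loss. The regret is
$$
\Reg(\thh,\theta)=EL(\thh)-\inf_tEL(\theta^*(t)).
$$

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The letters $c$ and $C$ denote positive universal constants, and $P_U$ is the orthogonal projection onto $U$.

In \emph{standardized coordinates}, $y_i$, $\theta_i$ and $X_i$ are multiplied by $D_i^{-1/2}$ and stacked. With $n=mk$, we then have $y=\theta+\eps$, $\eps\sim\Nc_n(0,I)$ and $L(\thh)=|A(\thh-\theta)|^2$, where $A$ has diagonal blocks $A_i=(D_i^{1/2}Q_iD_i^{1/2})^{1/2}$. The rule $\theta^*(t)$ becomes
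$$
f_t(y)=y-W_t(y-X\beta),\qquad W_t^{-1}=I+\diag(D_i^{-1/2}\Psi D_i^{-1/2})_{i\le m}.
$$

Call any predictor $\theta^*(\hat t)$, with $\hat t$ a function of the data, a plug-in predictor. This includes the EBLUP based on any estimator of $\Psi$.

\begin{thm}
\label{thm:plug}
Let $m=2l$ and $X=0$, let $D_i=l^{-1}I$ for $i\le l$ and $D_i=lI$ for $i>l$, and use standardized loss. For each $k$ and all sufficiently large $l$, every plug-in predictor satisfies $\sup_\theta\Reg(\theta^*(\hat t),\theta)\ge ck^{3/2}\sqrt m$.
\end{thm}

\pf
In standardized coordinates, draw the $\theta_i$ independently from $\Nc_k(0,I)$. Let $S_j$ and $V_j$ be the sums of $y_iy_i^\top$ and $\theta_i\theta_i^\top$ over group $j=1,2$. If $\Psi=\sum_a\lambda_au_au_a^\top$ is a spectral decomposition, the rule multiplies $u_a^\top y_i$ by $w_1=\lambda_a/(\lambda_a+l^{-1})$ in the first group and by $w_2=\lambda_a/(\lambda_a+l)$ in the second. Either $w_1\ge1-l^{-1}$ or $w_2\le l^{-1}$. The posterior law of $\theta_i$ is $\Nc_k(y_i/2,I/2)$, so the average risk of a plug-in predictor is at least
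$$
lk+(\tfrac12-l^{-1})^2E\sum_a\min_j\hat u_a^\top S_j\hat u_a
\ \ge\ \tfrac32lk-\tfrac18E\|S_1-S_2\|_1-O(1).
$$

For fixed $\theta$, the choices $\lambda_a=l^{-1}$ and $\lambda_a=l$ give risks $u_a^\top(V_1/4+V_2)u_a+l/4$ and $u_a^\top V_2u_a/4+5l/4$ in direction $u_a$, up to errors of expectation $O(1)$. Take the $u_a$ to be eigenvectors of $V_1+3V_2$ and make the better choice in each direction. The average oracle risk is then at most
$$
\tfrac32lk-\tfrac18E\|V_1+3V_2-4lI\|_1+O(1).
$$

Now $(V_1-lI)/\sqrt l$ converges in law to a matrix $G$ from the Gaussian orthogonal ensemble, and its second moments are bounded. Hence the difference of the two bounds is $\{(\sqrt{10}-\sqrt8)/8+o(1)\}\sqrt l\,E\|G\|_1$. Finally, $E\|G\|_1\ge ck^{3/2}$ by H\"older's inequality, since $E\tr G^2\ge k^2$ and $E\tr G^4\le Ck^3$.
\eop

We therefore average two rules. Up to a constant, the unbiased estimate of the risk of $\theta^*(t)$ is
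$$
S(t)=|y-\theta^*(t)|_Q^2-2\sum_i\tr\{Q_iD_i(\Psi+D_i)^{-1}D_i\}.
$$
Let $(\hat t_1,\hat t_2)$ minimize, to within an additive error of $1$,
\begin{equation}
S(t_1)+S(t_2)-\tfrac14|\theta^*(t_1)-\theta^*(t_2)|_Q^2.
\label{eq:crit}
\end{equation}
This function is continuous and bounded below, so a measurable choice exists. Our predictor is
$$
\thh^{AV}=\tfrac12\{\theta^*(\hat t_1)+\theta^*(\hat t_2)\}.
$$

To describe its regret, let $\kappa\ge1$ satisfy the following conditions for all $i$:

\smallskip
(C1)\ $\lambda_{\max}(D_i)\le\kappa\lambda_{\min}(D_i)$.

(C2)\ $\kappa^{-1}D_i^{-1}\le Q_i\le D_i^{-1}$.

\smallskip\noindent
After rescaling the loss, such a $\kappa$ always exists, and the predictor does not use it. Standardized loss satisfies (C2) and is invariant under a common linear transformation of the $y_i$. For this loss, proportional matrices $D_i=d_iD_0$ therefore count as $\kappa=1$. If $\underline dI\le D_i\le\overline dI$, as in Ito and Kubokawa (2018), the unweighted loss $Q_i=I/\overline d$ is covered with $\kappa=\overline d/\underline d$.

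\section{Upper Bound for the Regret}
\label{sec:upper}

Consider a family of vectors $\mu_t\in\Rb^n$ and $n\times n$ matrices $B_t$ with $\|B_t\|\le1$. For $v\in\Rb^n$, put
$$
\Phi_t(v)=(\mu_t,\ B_tv,\ B_t^\top\mu_t,\ B_t^\top B_tv),\qquad h_t(v)=|\Phi_t(v)|^2+\|B_t\|_F^2 .
$$
We say that the family has \emph{complexity at most} $\gamma\ge1$ if, for all $v$, $R>0$ and $0<\eta<1$, the set $\{\Phi_t(v):h_t(v)\le R^2\}$ can be covered by $\{e(1+R^2/\gamma)/\eta\}^\gamma$ balls of radius $\eta R$. Note that $(1+R^2/\gamma)^\gamma$ increases with $\gamma$.

The first lemma uses a decoupling and self-bounding argument of the kind found in Krahmer, Mendelson and Rauhut (2014).

\begin{lem}
\label{lem:proc}
Let $A$ be symmetric with $\|A\|\le1$, let $\eps\sim\Nc_n(0,I)$, and put
$$
Z_t=\langle A\eps,\mu_t+B_t\eps\rangle-\tr(AB_t)-\tfrac18|\mu_t+B_t\eps|^2.
$$
If the family has complexity at most $\gamma$, then $E\sup_tZ_t\le C\gamma$.
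\end{lem}

\pf
Let $u,v$ be independent standard normal vectors, and let $P$ be an $n\times4n$ matrix with $\|P\|\le2$. Condition on $v$ and let $Y_R=\sup\{\langle u,P\Phi_t(v)\rangle_+:h_t(v)\le R^2\}$, with $\sup\emptyset=0$. Dudley's entropy bound gives
$$
E_uY_R\le CR\{\gamma\log(e+R^2/\gamma)\}^{1/2}.
$$
For $R\ge R_0=C_0\sqrt\gamma$ with $C_0$ large, this is at most $R^2/768$. Gaussian concentration then gives $E_u(Y_R-R^2/384)_+\le CRe^{-cR^2}$. Splitting the indices into $h_t\le R_0^2$ and the shells $4^{j-1}R_0^2<h_t\le4^jR_0^2$, we obtain
$$
E_u\sup_t\{\langle u,P\Phi_t(v)\rangle-h_t(v)/96\}_+\le C\gamma.
$$
Put $\rho_t^2=|\mu_t|^2+\|B_t\|_F^2$ and $N(v)=\sup_t(|B_tv|^2-2\rho_t^2)_+\le|v|^2$. Since $h_t(v)\le6\rho_t^2+2N(v)$, it follows that
\begin{equation}
E\sup_t\{\langle u,P\Phi_t(v)\rangle-\rho_t^2/16\}_+\le C\gamma+EN(v)/48.
\label{eq:lin}
\end{equation}

A quadratic polynomial $q$ satisfies $q(\eps)-q(\eps')=\langle\eps-\eps',\nabla q((\eps+\eps')/2)\rangle$. Taking $\eps'$ to be an independent copy of $\eps$ and using Jensen's inequality, we get, for any quadratics $q_t$ and constants $a_t$,
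\begin{equation}
E\sup_t\{q_t(\eps)-Eq_t(\eps)-a_t\}_+\le E\sup_t\{\langle u,\sqrt2\,\nabla q_t(v/\sqrt2)\rangle-a_t\}_+ .
\label{eq:dec}
\end{equation}

First take $q_t(\eps)=|B_t\eps|^2$ and $a_t=\rho_t^2$. Here $\sqrt2\,\nabla q_t(v/\sqrt2)=2B_t^\top B_tv$, so (\ref{eq:lin}) and (\ref{eq:dec}) give $EN\le C\gamma+EN/48$. Thus $EN\le C\gamma$.

Next take $q_t=Z_t$, whose mean is $-\rho_t^2/8$, and $a_t=\rho_t^2/8$. The inner product in (\ref{eq:dec}) equals
$$
\big\langle u,\ \sqrt2A\mu_t+AB_tv-\tfrac{\sqrt2}4B_t^\top\mu_t-\tfrac14B_t^\top B_tv\big\rangle+\langle v,AB_tu\rangle .
$$
Assign half of $a_t$ to each term and apply (\ref{eq:lin}) twice, exchanging $u$ and $v$ the second time.
\eop

We bound the complexity by embedding the family in complex algebraic varieties. The next lemma is a direct consequence of classical volume inequalities. For related bounds on real varieties, see Zhang and Kileel (2023).

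\begin{lem}
\label{lem:cover}
Let $V$ be an irreducible complex affine variety of dimension $\nu$. A subset of $V$ that lies in a ball of radius $R$ can be covered by $\deg(V)(1+4/\eta)^{2\nu}$ balls of radius $\eta R$ centered in that subset.
\end{lem}

\pf
For $x\in V$ and $r>0$, the $2\nu$-dimensional volume of $\{z\in V:|z-x|<r\}$ lies between $1$ and $\deg(V)$ times the volume of a ball of radius $r$ in $\mathbb C^\nu$. This follows from Lelong's monotonicity theorem; see Chirka (1989, Chapter 3). Take a maximal $\eta R$-separated set in the given subset. The open balls of radius $\eta R/2$ about its points are disjoint, and lie in the ball of radius $2R+\eta R/2$ about one of them. Comparing volumes gives the bound.
\eop

We also use three standard facts about degrees (Heintz, 1983; Morgan and Sommese, 1987).
\begin{itemize}
\item Passing to the closure of an affine image increases neither dimension nor degree.
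\item The image of a polynomial map of degree $j$ in $\nu$ variables lies in an irreducible variety of dimension at most $\nu$ and degree at most $j^\nu$.
\item A system of $a+b$ equations, each affine in a group of $a$ unknowns and separately affine in the other $b$ unknowns, has at most $\binom{a+b}a$ isolated solutions.
\end{itemize}

\begin{lem}
\label{lem:comp}
Assume {\rm(C1)} and {\rm(C2)}, and fix $\theta$ and $t_*$. The family
$$
\mu_t=A\{f_t(\theta)-f_{t_*}(\theta)\},\qquad B_t=A(W_{t_*}-W_t)
$$
has complexity at most $C\Gamma$, where $\Gamma$ is given in {\rm(\ref{eq:Gamma})}.
\end{lem}

\pf
Since $0\le W_t\le I$ and $\kappa^{-1/2}I\le A\le I$, we have $\|B_t\|\le1$. Fix $v$, $R$ and $\eta$. We prove the two bounds contained in (\ref{eq:Gamma}) separately.

\medskip
{\bf [1] The bound in terms of $m/k$.}
The vector $\Phi_t(v)$ is an affine function of
$$
\zeta=(\zeta_1,\ldots,\zeta_4)=\big(W_t(\theta-X\beta),\ W_tv,\ W_tA\mu_t,\ W_tAB_tv\big).
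$$
Multiplying each component by $W_t^{-1}$ gives $4n$ equations that determine $\zeta$. Each is affine in the $d=k(k+1)/2$ entries of $\Psi$, and separately affine in $(\beta,\zeta)$.

The complex closure of the graph of $t\mapsto\zeta$ is irreducible, of dimension $d+s$. Its degree is the number of its points satisfying $d+s$ generic affine equations. These points lie where $W_t^{-1}$ is invertible, so they are isolated solutions of the combined system. Hence the logarithm of the degree is at most
$$
\log\binom{4n+s+d}{d}\le d\log\{e(1+8m/k)\}+s .
$$
By Lemma \ref{lem:cover}, the complexity is at most $C[s+k^2\{1+\log_+(m/k)\}]$.

\medskip
{\bf [2] The bound in terms of $\kappa$.}
We divide the parameter set into cells. On each cell, $\Phi_t(v)$ will be approximated with small relative error by a polynomial map of degree six.

Put $d_i=\lambda_{\min}(D_i)$, $\bar D_i=D_i/d_i$, $K_i=d_i(\Psi+d_iI)^{-1}$ and
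$$
T_i=\{I+K_i(\bar D_i-I)\}^{-1}=I-(\Psi+D_i)^{-1}(D_i-d_iI).
$$
These expressions show that $\|T_i^{-1}\|\le\kappa$ and $\|T_i\|\le\kappa$. If primes refer to a second parameter value, the blocks of $W_t$ satisfy
\begin{equation}
W_i=\bar D_i^{1/2}T_iK_i\bar D_i^{1/2},\qquad
W_i-W_i'=\bar D_i^{1/2}T_i(K_i-K_i')T_i'^{\top}\bar D_i^{1/2}.
\label{eq:W}
\end{equation}

Let $\tau=\eta/(100\kappa^3)$, $g_i(\lambda)=d_i/(d_i+\lambda)$ and $g=(g_1,\ldots,g_m)$. Partition $[0,\infty)$ into consecutive intervals $I_1,I_2,\ldots$ so that the increment of $g$ over each has Euclidean length $\tau^2$, except over the last, where it is at most $\tau^2$. As for ordered smoothers, monotonicity of all the $g_i$ shows that the partition is finite and that
\begin{equation}
|g(\lambda)-g(\lambda')|^2\ge\tau^4(|j-j'|-1)\qquad(\lambda\in I_j,\ \lambda'\in I_{j'}).
\label{eq:order}
\end{equation}
On $I_j$, let $\tilde g_i$ be the constant $\sup_{I_j}g_i$ if this is at least $\tau$, and let $\tilde g_i(\lambda)=d_i/\lambda$ otherwise. In both cases,
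\begin{equation}
1\le\tilde g_i/g_i\le(1-\tau)^{-1}\le1+2\tau.
\label{eq:rel}
\end{equation}

Write $\Psi=O\diag(\lambda_a)O^\top$ with $O$ orthogonal and $\lambda_1\le\cdots\le\lambda_k$. Partition the orthogonal group into at most $(3/\tau)^{k^2}$ sets of operator norm diameter at most $2\tau$. A cell is specified by the set containing $O$ and by the labels $j_a$ with $\lambda_a\in I_{j_a}$.

We count the cells that meet $\{t:h_t(v)\le R^2\}$. For two points of this set, the Hoffman--Wielandt inequality and (\ref{eq:W}) give
$$
\sum_a|g(\lambda_a)-g(\lambda_a')|^2\le\sum_i\|K_i-K_i'\|_F^2\le4\kappa^5R^2 .
$$
By (\ref{eq:order}), their labels satisfy $\sum_a|j_a-j_a'|\le k+4\kappa^5R^2/\tau^4$. There are at most $\{2e(1+x/k)\}^k$ integer vectors in $\Rb^k$ with $\ell_1$ norm at most $x$. So the number of cells is at most
\begin{equation}
(3/\tau)^{k^2}\{C\kappa^5\tau^{-4}(1+R^2/k)\}^k .
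\label{eq:cells}
\end{equation}

Fix a cell and a reference point in it, marked by the superscript $0$. On the cell, $\|K_i-K_i^0\|\le4\tau+\tau^2\le5\tau$, and so $\|B_t-B^0\|\le5\kappa^3\tau$ by (\ref{eq:W}). Define $\widetilde W_t$ by its blocks
$$
\widetilde W_i=\bar D_i^{1/2}T_i^0\widetilde K_i\bar D_i^{1/2},\qquad \widetilde K_i=O\diag(\tilde g_i(\lambda_a))O^\top .
$$
We have $T_i^0T_i^{-1}-I=T_i^0(K_i-K_i^0)(\bar D_i-I)$. Together with (\ref{eq:rel}), this gives $\|T_i^0\widetilde K_iK_i^{-1}T_i^{-1}-I\|\le7\kappa^2\tau$. The condition number of $A_i\bar D_i^{1/2}$ is at most $\kappa$, so
\begin{equation}
\|A\widetilde W_tW_t^{-1}A^{-1}-I\|\le7\kappa^3\tau.
\label{eq:relW}
\end{equation}

Now $\mu_t=AW_tz_1$ and $B_tv=AW_tz_2$, where
$$
z_1=W_t^{-1}W_{t_*}(\theta-X\beta_*)-\theta+X\beta,\qquad z_2=W_t^{-1}W_{t_*}v-v
$$
are affine in $(\beta,\Psi)$. Put $\tilde x_j=A\widetilde W_tz_j$ and $\widetilde\Phi_t=(\tilde x_1,\tilde x_2,B^{0\top}\tilde x_1,B^{0\top}\tilde x_2)$. If $h_t(v)\le R^2$, then (\ref{eq:relW}) yields
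$$
|\widetilde\Phi_t-\Phi_t(v)|\le19\kappa^3\tau R\le\eta R/2 .
$$

On the cell, $\widetilde\Phi_t$ is a polynomial of degree at most six in $O$, the $\lambda_a$, those reciprocals $1/\lambda_a$ that occur, and $\beta$. These are at most $\nu=k^2+2k+s$ variables. By Lemma \ref{lem:cover}, its values of norm at most $2R$ are covered by $6^\nu(1+16/\eta)^{2\nu}$ balls of radius $\eta R/2$. Multiplying by (\ref{eq:cells}) shows that the complexity is at most $C\{s+k^2(1+\log\kappa)\}$.
\eop

\begin{thm}
\label{thm:upper}
Under {\rm(C1)} and {\rm(C2)}, $\Reg(\thh^{AV},\theta)\le C\Gamma$ for all $m$, $k$, $s$, $X$ and $\theta$.
\end{thm}

\pf
Fix $t_*$, and write $f_j=f_{\hat t_j}(y)$ and $f_*=f_{t_*}(y)$. Compare the value of (\ref{eq:crit}) at $(\hat t_1,\hat t_2)$ with its values at $(\hat t_1,t_*)$ and $(\hat t_2,t_*)$. Averaging the two inequalities gives
$$
\tfrac12\{S(\hat t_1)+S(\hat t_2)\}-\tfrac14|A(f_1-f_2)|^2\le S(t_*)+1-\tfrac18\sum_{j=1}^2|A(f_j-f_*)|^2 .
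$$
For the family in Lemma \ref{lem:comp}, we have $A\{f_t(y)-f_*\}=\mu_t+B_t\eps$. Expanding squares gives
\begin{align*}
L(f_t(y))-L(f_*)&=S(t)-S(t_*)+2\{\langle A\eps,\mu_t+B_t\eps\rangle-\tr(AB_t)\},\\
L(\thh^{AV})&=\tfrac12\{L(f_1)+L(f_2)\}-\tfrac14|A(f_1-f_2)|^2 .
\end{align*}
Therefore $L(\thh^{AV})-L(f_*)\le1+Z_{\hat t_1}+Z_{\hat t_2}$. Take expectations, apply Lemmas \ref{lem:proc} and \ref{lem:comp}, and optimize over $t_*$.
\eop

Suppose in particular that $\theta_i=X_i\beta+v_i$, where the $v_i$ are independent of the sampling errors and $E[v_iv_i^\top]=\Psi$. Averaging Theorem \ref{thm:upper} over $\theta$ gives
$$
\sum_i\tr\{Q_i\,{\rm MSEM}(\thh_i^{AV})\}\le\sum_i\tr\{Q_i\Psi(\Psi+D_i)^{-1}D_i\}+C\Gamma .
$$
The matrix $\Psi(\Psi+D_i)^{-1}D_i$ is the leading term in the expansion of Ito and Kubokawa (2018). The inequality holds at every sample size, and the random effects may be dependent and need have no higher moments.

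\section{Lower Bound for the Regret}
\label{sec:lower}

In this section the loss is standardized, and $\Rc(D,X)=\inf_{\thh}\sup_\theta\Reg(\thh,\theta)$. If all the $\theta_i$ lie in a subspace $U$ of dimension $r$, then the risk of the rule with $\beta=0$ and $\Psi=\omega P_U$ tends to $mr$ as $\omega\to\infty$. We construct priors under which $U$ contains signals $b_i$ that this rule recovers but the data cannot locate.

Let $\Zc=(\Zc_1,\ldots,\Zc_{m_0})$, $m_0\le m$, be possibly random subspaces of $\Rb^k$ of codimension $p\le r$, and put $\Pi_i=P_{\Zc_i}$. Let $U$ be a random subspace of dimension $r$. Suppose that there are linear maps $H_i:\Zc_i^\perp\to U$ such that $(I-\Pi_i)H_i$ is the identity on $\Zc_i^\perp$. Let $b_i\in U$ be random vectors such that $(I-\Pi_i)b_i$ is determined by $\Zc$. Write $b=(b_i)$, and let $b'$ be a conditionally independent copy of $b$ given $\Zc$.

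\begin{lem}
\label{lem:fano}
Let $\sigma\ge1$ and $\kappa^{-1}\le\delta^2\le1$, and put
$$
\xi=m_0(r-p)+m_0p/\sigma^2+2\delta^2\sigma^2\sum_iE\|H_i\|_F^2 .
$$
Suppose that $P(|b-b'|^2\le4\alpha)\le e^{-2\Lambda}$ and $E|b|^2+\xi+2\le\Lambda<\infty$. Then $\sup_D\Rc(D,0)\ge\alpha/4-\xi$, where the supremum is over $D$ satisfying {\rm(C1)}.
\end{lem}

\pf
For $i\le m_0$, take $D_i=\Pi_i+\delta^2(I-\Pi_i)$ and $\theta_i=b_i+\delta H_iz_i$. Here the $z_i$ are independent $\Nc(0,\sigma^2I)$ vectors in $\Zc_i^\perp$, given all the preceding variables. For $i>m_0$, take $\theta_i=0$ and $D_i=\omega'I$. Use $\Psi=\omega P_U$, and choose first $\omega$ and then $\omega'$ large. By dominated convergence, the average oracle risk is at most $m_0r$ plus an arbitrarily small amount. It suffices to show that the Bayes risk, with $\Zc$ observed, is at least $m_0r+\alpha/4-\xi$.

The standardized mean $D_i^{-1/2}\theta_i$ has two orthogonal components. The one in $\Zc_i^\perp$ is $z_i$ plus a known vector, and the one in $\Zc_i$ is $\Pi_ib_i+\delta\Pi_iH_iz_i$. Even if $b$ and the $H_i$ are revealed, the risk for the first component is at least
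$$
E\tr\big[\{(1+\sigma^{-2})I+\delta^2H_i^\top\Pi_iH_i\}^{-1}\big]\ge p-p/\sigma^2-\delta^2E\|H_i\|_F^2 .
$$
Adding the known vectors $(I-\Pi_i)b_i$ to estimates of the second components gives an estimate $\hat b$ of $b$. The total risk for the second components is at least $\frac12E|\hat b-b|^2-\delta^2\sigma^2\sum_iE\|H_i\|_F^2$. It remains to prove that $E|\hat b-b|^2\ge\alpha/2$.

Let $P_0$ be the joint law obtained by replacing the second components of the observations with pure noise. Then ${\rm KL}(P,P_0)\le(E|b|^2+\xi)/2\le\Lambda/2-1$. Under $P_0$, the data are independent of $b$ given $\Zc$. So the event $\mathcal E=\{|\hat b-b|^2\le\alpha\}$ satisfies
$$
P_0(\mathcal E)^2\le E_0\big[P_0(\mathcal E\mid\Zc,y)^2\big]\le P(|b-b'|^2\le4\alpha)\le e^{-2\Lambda}.
$$
The data processing inequality gives $P(\mathcal E)\le\{{\rm KL}(P,P_0)+\log2\}/\Lambda\le1/2$, as required.
\eop

For large $k$ we take $b_i$ in $U\cap\Zc_i$. The next lemma shows that this intersection is very sensitive to $U$.

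\begin{lem}
\label{lem:overlap}
Let $G$ be a $p\times k$ standard normal matrix with $r/2\le p\le r-3$. Let $U,U'\subset\Rb^k$ have dimension $r$ and satisfy $\|(I-P_{U'})P_U\|_F^2\ge\phi^2r$, where $0<\phi\le1$. Given $G$, let $x$ and $x'$ be independent uniform unit vectors in $U\cap\ker G$ and $U'\cap\ker G$. Then
$$
P(x^\top x'>1/2)\le Cr^{3/2}e^{-c\phi^2r}.
$$
\end{lem}

\pf
By symmetry, $x$ is uniform on the unit sphere of $U$. Thus $E|(I-P_{U'})x|^2\ge\phi^2$, and concentration on the sphere gives $P(|(I-P_{U'})x|\le\phi/2)\le Ce^{-c\phi^2r}$. We work on the complementary event, where $\rho=x^\top x'$ satisfies $|\rho|<1$.

Put $q=r-p$ and $J=\det(GP_UG^\top)^{1/2}$, and define $J'$ in the same way from $U'$. For a fixed unit vector $x\in U$, the law of $J$ given $Gx=0$ is that of $J_0=\prod_{j=q}^{r-1}\chi_j$, a product of independent chi variables.

We apply the Kac--Rice formula for integrals over level sets (Aza\"is and Wschebor, 2009, Chapter 6). For the field $x\mapsto Gx$ on the unit sphere of $U$, it gives the relation $|S^{q-1}|=|S^{r-1}|(2\pi)^{-p/2}EJ_0$ between surface areas. For the field $(x,x')\mapsto(Gx,Gx')$, it then shows that the density of $(x,x')$, relative to the product of the uniform laws, is
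$$
(1-\rho^2)^{-p/2}\,E[JJ'\mid Gx=Gx'=0]\big/(EJ_0)^2 .
$$

The conditioning replaces $G$ by $G\Pi$, where $\Pi$ projects onto $\{x,x'\}^\perp$. Both $\Pi P_U\Pi$ and $\Pi P_{U'}\Pi$ have rank at most $r-1$ and norm at most $1$. By the Cauchy--Schwarz inequality, the conditional expectation is therefore at most $EJ_0^2$. Since $E\chi_j\,E\chi_{j+1}=j$, we have $(E\chi_j)^2\ge j^2/(j+1)$, and so $EJ_0^2/(EJ_0)^2\le r/q\le r$.

Under the product law, $\rho=|P_{U'}x|\,w$, where $w$ has density at most $\sqrt r(1-w^2)^{(r-3)/2}$ given $x$. As $p\le r-3$, the remaining probability is at most
$$
r^{3/2}\sup_{1/2<w<1}\Big\{\frac{1-w^2}{1-(1-\phi^2/4)w^2}\Big\}^{p/2}\le r^{3/2}(1+\phi^2/16)^{-r/4}.
$$
This proves the lemma.
\eop

\begin{thm}
\label{thm:lower}
Let $k\ge2$, and use standardized loss.

{\rm(1)} For every $D$ and $X$, $\Rc(D,X)\ge\max\{{\rm rank}\,X,\ r(k-r)\}$, where $r=\min(m,\lfloor k/2\rfloor)$.

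{\rm(2)} For all $m$, $s$ and $\kappa\ge1$,
$$
c\min(mk,\Gamma)\le\sup_{D,X}\Rc(D,X)\le C\min(mk,\Gamma),
$$
where $D$ ranges over designs satisfying {\rm(C1)} and $X$ over matrices with $s$ columns.
\end{thm}

\pf
For (1), the oracle risk is zero on the column space of $X$, while the minimax risk there is ${\rm rank}\,X$. Next, the matrices $(\theta_1,\ldots,\theta_m)$ of rank $r$ form a smooth manifold of dimension $r(m+k-r)$. It is a cone, so scaling up $\theta$ is equivalent to letting the noise level tend to zero. By the local asymptotic minimax theorem, the minimax risk on it is at least its dimension. The oracle risk on it is at most $mr$, which proves (1).

The upper bound in (2) follows from Theorem \ref{thm:upper} and the fact that $y$ has risk $mk$. In view of (1), it remains to prove that
\begin{equation}
\sup_D\Rc(D,0)\ge ck^2\log\kappa_*,\qquad \kappa_*=\min(\kappa,m/k),
\label{eq:goal}
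\end{equation}
when $m\ge k$. Put $r=\lfloor k/2\rfloor$. We apply Lemma \ref{lem:fano} in two ways.

\medskip
{\bf [1] A construction for large $k$.}
Let $\phi=\max(\kappa_*^{-1/9},r^{-1/4})$, and suppose that $\phi\le\phi_0$, a small universal constant. Put $q=\lceil\phi^3r\rceil$ and $p=r-q$. Then $3\le q\le2\phi^3r$ and $p\ge r/2$. Put also
$$
m_0=\lceil r\phi^{-2}\log(1/\phi)\rceil\le k\phi^{-3}\le m .
$$
The entropy bounds for Grassmann manifolds (Pajor, 1998) provide at least $(c/\phi)^{r^2}$ subspaces of dimension $r$, any two of which are separated as in Lemma \ref{lem:overlap}. Draw $U$ uniformly from them. Let $\Zc_i=\ker G_i$, where the $G_i$ are $p\times k$ standard normal matrices, independent of each other and of $U$. Let $b_i=ax_i$, where the $x_i$ are conditionally independent uniform unit vectors in $U\cap\Zc_i$.

If the columns of $O$ are an orthonormal basis of $U$, we may take $H_i=O(G_iO)^+G_i$, where $+$ denotes the pseudoinverse. The mean of the inverse Wishart distribution gives
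$$
E\|H_i\|_F^2=p+p(k-r)/(q-1)\le Cr\phi^{-3}.
$$
With $\sigma^2=\phi^{-3}$ and $\delta^2=\phi^9\ge\kappa^{-1}$, we get $\xi\le Cm_0\phi^3r$.

Put $\alpha=m_0a^2/8$. If $|b-b'|^2\le4\alpha$, then $x_i^\top x_i'>1/2$ for at least $m_0/2$ indices. Given $U\ne U'$, these events are independent. Since $\phi^2r\ge\sqrt r$ and $r\ge\phi_0^{-4}$, Lemma \ref{lem:overlap} bounds the probability of each by $\frac14e^{-c\phi^2r}$. Hence
$$
P(|b-b'|^2\le4\alpha)\le(C\phi)^{r^2}+e^{-cm_0\phi^2r}\le e^{-2\Lambda},\qquad\Lambda=c_1m_0\phi^2r,
$$
for a universal $c_1>0$. Choose $a^2=\Lambda/(2m_0)$. Then $E|b|^2=\Lambda/2$, $\alpha/4=\Lambda/64$ and $\xi\le C\phi\Lambda$. For small $\phi_0$, Lemma \ref{lem:fano} gives
\begin{equation}
\sup_D\Rc(D,0)\ge\Lambda/128\ge ck^2\log\min(\kappa_*,k).
\label{eq:first}
\end{equation}
If instead $\phi>\phi_0$, then $\min(\kappa_*,k)\le C$, and the final bound in (\ref{eq:first}) follows from (1).

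\medskip
{\bf [2] A construction for large $\kappa_*$.}
Let $M=\lfloor\kappa_*^{1/26}\rfloor$, and let $M_0$ be a large universal constant. If $M<\max(k,M_0)$, then $\log\kappa_*\le C\log k$, and (\ref{eq:first}) implies (\ref{eq:goal}). Assume therefore that $M\ge\max(k,M_0)$.

Put $\tau=M^{-4}$, $p=r$ and $\nu=r(k-r)$. Let $J_{lj}$, for $l\le k-r$ and $j\le r$, be independent and uniform on $\{1,\ldots,M\}$. Define $F_{lj}=\tau(J_{lj}+\tau)$ and $U=\{(x,Fx):x\in\Rb^r\}$. Use one area for each triple $i=(l,j,w)$ with $w\in\{1,\ldots,M\}$, so that $m_0=\nu M\le M^3/4\le m$.

Let $\Zc_i^\perp$ be spanned by $e_{r+l}-\tau we_j$ and the coordinate vectors $e_{j'}$ with $j'\le r$, $j'\ne j$. Put
$$
b_i=\frac{a\tau}{J_{lj}-w+\tau}\,(e_j,Fe_j).
$$
The inner products of $b_i$ with these spanning vectors are $a\tau^2$ and $0$. Thus $(I-\Pi_i)b_i$ is nonrandom.

We have $\|F\|\le1$ and $|F_{lj}-\tau w|\ge\tau^2$. Solving $(I-\Pi_i)(x,Fx)=z$, first for the $x_{j'}$ and then for $x_j$, gives $\|H_i\|\le5\tau^{-2}$. With $\sigma^2=M^4$ and $\delta^2=M^{-26}\ge\kappa^{-1}$, we obtain $\xi\le1+50M^{-2}\le2$.

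Let $b_i^0=ae_j$ if $w=J_{lj}$, and $b_i^0=0$ otherwise. Then $|b_i-b_i^0|\le2aM^{-5/2}$, so $|b-b^0|\le a/4$ and $|b|^2\le2a^2\nu$. If two copies $J,J'$ differ in at least $\nu/2$ entries, then $|b-b'|\ge a\sqrt\nu/2$. Hence, for $\alpha=a^2\nu/20$,
$$
P(|b-b'|^2\le4\alpha)\le2^\nu M^{-\nu/2}\le e^{-2\Lambda},\qquad\Lambda=(\nu/8)\log M .
$$
Take $a^2=(\log M)/32$, so that $E|b|^2\le\Lambda/2$. For large $M_0$, Lemma \ref{lem:fano} gives the lower bound $\nu(\log M)/2560-2\ge ck^2\log\kappa_*$. This proves (\ref{eq:goal}).
\eop

Part (1) and Theorem \ref{thm:upper} also settle individual designs. If $\kappa$ is bounded, $m\ge k\ge2$ and $X$ has rank $s$, then every such design has minimax regret of order $s+k^2$.

\section{Prediction by Semidefinite Programming}
\label{sec:sdp}

The criterion (\ref{eq:crit}) is not convex. We now remove this difficulty when $D_i=d_iD_0$, the loss is standardized, and all $k$ characteristics share covariates $x_i\in\Rb^p$, so that $s=pk$. This includes the simulation designs of Ito and Kubokawa (2018). After a linear transformation, $D_0=I$. We divide $y_i$, $\theta_i$ and $x_i$ by $\sqrt{d_i}$, and let $Y$ be the $m\times k$ matrix with rows $y_i^\top$.

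For $t=(\lambda,u,b)$ with $\lambda\ge0$, $|u|=1$ and $b\in\Rb^p$, let $r_t\in\Rb^m$ have entries
$$
g_i(\lambda)(u^\top y_i-x_i^\top b),\qquad g_i(\lambda)=d_i/(d_i+\lambda).
$$
Then $Yu-r_t$ is a univariate Fay--Herriot rule for the combinations $u^\top\theta_i$. Call a finitely supported positive measure $\pi$ \emph{feasible} if $\int uu^\top d\pi=I_k$. Such a measure has total mass $k$. Define
$$
F_\pi=\int r_tu^\top d\pi,\qquad \thh_\pi=Y-F_\pi,\qquad
J(\pi)=\tfrac12\|F_\pi\|_F^2+\int\Big\{\tfrac12|r_t|^2-2\sum_ig_i(\lambda)\Big\}d\pi .
$$

Every multivariate Fay--Herriot rule equals $\thh_{\pi_*}$ for a measure $\pi_*$ with unit masses at $k$ points $(\lambda_a,u_a,b_a)$, where $(\lambda_a,u_a)$ are the eigenpairs of $\Psi$. Feasibility relaxes this orthonormal basis to a tight frame, and $J$ is convex in $\pi$. A related relaxation was used for heteroscedastic principal components by Gilman, Burer and Balzano (2022). We do not need the relaxation to be tight.

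\begin{thm}
\label{thm:sdp}
If $\hat\pi$ minimizes $J$ over feasible measures to within $1$, then $\Reg(\thh_{\hat\pi},\theta)\le C(s+k^2)$ for all $\theta$. The same bound is attained by a semidefinite program with $O(m(k+p)^2)$ variables and matrix inequalities of order $O(m(k+p))$.
\end{thm}

\pf
Fix a Fay--Herriot rule, with measure $\pi_*$, and put $F_*=F_{\pi_*}$ and $K_i^*=\sum_ag_i(\lambda_a)u_au_a^\top$. Let
$$
S(\pi)=\|F_\pi\|_F^2-2\int\sum_ig_i(\lambda)\,d\pi,\qquad V(\pi)=\int|r_t-F_\pi u|^2d\pi .
$$
Feasibility gives $J=S+V/2$ and
$$
\int|r_t-F_*u|^2d\pi=V(\pi)+\|F_\pi-F_*\|_F^2 .
$$
Also $V(\pi_*)=0$. Comparing $\hat\pi$ with $(\hat\pi+\pi_*)/2$ gives $J(\hat\pi)\le J(\pi_*)+2-\frac14\|F_{\hat\pi}-F_*\|_F^2$. Hence
$$
S(\hat\pi)-S(\pi_*)\le2-\tfrac14\int|r_t-F_*u|^2d\hat\pi .
$$

Regard $(F_*u-r_t)u^\top$ as a vector in $\Rb^{mk}$ and write it as $\mu_t+B_t\eps$. The blocks of $B_t$ are $uu^\top\{K_i^*-g_i(\lambda)I\}$, so $\|B_t\|\le1$. Expanding the loss and using feasibility once more, we get
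$$
L(\thh_\pi)-L(\thh_{\pi_*})=S(\pi)-S(\pi_*)+2\int\{\langle\eps,\mu_t+B_t\eps\rangle-\tr B_t\}\,d\pi .
$$
With $Z_t$ as in Lemma \ref{lem:proc} for $A=I$, it follows that
\begin{equation}
L(\thh_{\hat\pi})-L(\thh_{\pi_*})\le2+2k\sup_tZ_t .
\label{eq:path}
\end{equation}

It suffices to show that this family has complexity at most $C(k+p)$. We follow part [2] of the proof of Lemma \ref{lem:comp}, with $\tau=\eta/100$. A cell now consists of one interval $I_j$ for $\lambda$ and one of $(3/\tau)^k$ sets of diameter at most $2\tau$ for $u$. We have
$$
\|B_t\|_F^2=\sum_a(u^\top u_a)^2|g(\lambda)-g(\lambda_a)|^2 .
$$
So $h_t(v)\le R^2$ forces $|g(\lambda)-g(\lambda_a)|\le R$ for some $a$. By (\ref{eq:order}), at most $k(3+2R^2/\tau^4)$ intervals occur.

On a cell, $\|B_t-B^0\|\le5\tau$. The $i$th blocks of $\mu_t$ and $B_tv$ equal $g_i(\lambda)$ times polynomials of degree at most three in $(\lambda,u,b)$, because $1/g_i$ is affine. Replace this factor $g_i$ by $\tilde g_i$, and replace $B_t^\top$ by $B^{0\top}$. By (\ref{eq:rel}), this changes $\Phi_t(v)$ by at most $9\tau R\le\eta R/2$. The result is a polynomial map of degree at most four in at most $k+p+2$ variables. Lemma \ref{lem:cover} gives the required complexity bound. Lemma \ref{lem:proc} and (\ref{eq:path}) then bound the regret by $Ck(k+p)$.

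\medskip
For the last assertion, put $z=\lambda/(1+\lambda)$, $w=(u^\top,b^\top)^\top$ and $\omega(z)=\prod_i\{d_i(1-z)+z\}^2$. The functions $\omega$, $\omega g_i$ and $\omega g_i^2$ are polynomials in $z$ of degree at most $2m$. Consider the moments
$$
M_j=\int z^j\omega(z)^{-1}ww^\top d\pi,\qquad j=0,\ldots,2m.
$$
Both $F_\pi$ and the feasibility constraint are linear in these moments, and $J$ is a convex quadratic function of them.

Symmetric matrices $M_0,\ldots,M_{2m}$ are the moments of a nonnegative definite matrix measure on $[0,1]$ if and only if
$$
(M_{i+j})_{0\le i,j\le m}\ge0\quad\text{and}\quad(M_{i+j+1}-M_{i+j+2})_{0\le i,j<m}\ge0
$$
(Dette and Studden, 2002). Minimizing $J$ under these inequalities and the linear constraint is a semidefinite program of the stated size.

A representing measure may be taken to be a finite sum of rank-one atoms. Atoms with $z=1$ or $u=0$ can be perturbed slightly. The constraint can then be restored by a linear change of $u$ close to the identity, and each $u$ normalized by adjusting its weight. Thus the moments of feasible measures are dense in the constraint set of the program. Any point within $1/2$ of its optimal value therefore gives a limit of predictors satisfying (\ref{eq:path}), and this limit satisfies (\ref{eq:path}) as well.
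\eop

\end{document}
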